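# Which clustering schemes admit the nearest-neighbor-chain algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest-neighbor-chain algorithm for agglomerative clustering merges clusters out of order and sorts the result afterwards. Müllner gave two conditions on the distance update formula which make this correct, and he verified them for five classical schemes. This paper asks which other formulas there are. The results are: (1) The two conditions are also necessary. (2) Among the continuous formulas which commute with changes of unit and origin, the algorithm is correct exactly for those which describe growing balls. The speed of a ball depends on the size of its cluster, and two clusters merge when the minimum, the maximum or a weighted average of their gaps closes. Ward's method is the case of speed $1/n$, and it has counterparts of single and complete linkage type. (3) We determine all Lance–Williams formulas for which the algorithm is correct. (4) Without any invariance assumption, a continuous, strictly increasing formula for which the algorithm is correct must be linear after a change of scales.

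## 1 Introduction

An agglomerative clustering scheme is specified by a formula for the dissimilarity $d(I\cup J,K)$ in terms of $d(I,K)$, $d(J,K)$, $d(I,J)$ and the three cluster sizes. By definition, the scheme always merges a globally closest pair. The nearest-neighbor-chain (NN-chain) algorithm (Benzécri, 1982; Juan, 1982; Murtagh, 1985) merges any pair of reciprocal nearest neighbors that it finds. The same freedom is the basis of parallel algorithms such as that of Yu et al. (2021).

Murtagh stated that the algorithm works for every formula with the reducibility property of Bruynooghe (1977). Müllner (2011, §3.2) refuted this with the formula $d(I,K)+d(J,K)+d(I,J)$. He proved correctness under the additional condition that two disjoint merges commute, and he checked both conditions for the single, complete, average, weighted and Ward schemes.

These five formulas have little visible in common. Two are nonlinear, one depends on the merging history, and one contains $d(I,J)$ with a negative coefficient that involves three cluster sizes. We treat Müllner's second condition as a system of functional equations and solve it.

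The contributions are the following:

- Müllner's conditions are necessary as well as sufficient (Theorem 1).
- The affine invariant formulas for which the NN-chain algorithm is correct all come from one geometric construction (Theorem 2). It contains the five classical schemes and infinitely many others.
- We determine the members of the "flexible" family of Lance and Williams, with arbitrary size-dependent coefficients, for which the algorithm is correct (Theorem 6).
- We do the same for all strictly increasing formulas. Here linearity, in suitable scales, is a consequence of correctness (Theorem 8).

Section 2 fixes the definitions. Section 3 contains the first three results, and Section 4 the fourth. Section 5 compares them with earlier characterizations, and Section 6 concludes.

## 2 Update formulas and the definition of correctness

### 2.1 Update formulas

The input is a finite set with symmetric, nonnegative dissimilarities, which we also call distances. When reciprocal nearest neighbors $I,J$ are merged, the triple $(d(I,K),d(J,K),d(I,J))$ lies in
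$$\Delta=\{(x,y,z): 0\le z\le\min(x,y)\}.$$
We therefore consider formulas on $\Delta$ only.

**Definition.** An *update formula* is a family of continuous functions $F_{ij}^k\colon\Delta\to[0,\infty)$, indexed by positive integers, with $F_{ij}^k(x,y,z)=F_{ji}^k(y,x,z)$ and $F_{ij}^k(0,0,0)=0$. For clusters $I,J,K$ of sizes $i,j,k$ it prescribes
$$d(I\cup J,K)=F_{ij}^k\big(d(I,K),d(J,K),d(I,J)\big).$$

We study three classes of update formulas.

- $F$ is *affine invariant* if $F_{ij}^k(\lambda x+t,\lambda y+t,\lambda z+t)=\lambda F_{ij}^k(x,y,z)+t$ for all $\lambda>0$ and $t\ge0$.
- $F$ is *flexible* (Lance and Williams, 1967) if $F_{ij}^k=\alpha_{ij}^kx+\alpha_{ji}^ky+\beta_{ij}^kz+\gamma|x-y|$.
- $F$ is *strict* if every $F_{ij}^k$ is strictly increasing in $x$ and in $y$ whenever $z>0$.

The five classical schemes are affine invariant and flexible. For Ward's method this refers to the usual form for squared distances,
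$$F_{ij}^k=\frac{(i+k)x+(j+k)y-kz}{i+j+k}.$$

### 2.2 Runs

A *run* starts from the singletons and merges pairs of reciprocal nearest neighbors until one cluster is left. We record it as a list of triples $(A,B,d(A,B))$, where $A$ and $B$ are sets of points. The third entry is the *height* of the merge. A run is *primitive* if every step merges a globally closest pair. The primitive runs are the valid stepwise dendrograms in Müllner's sense.

The NN-chain algorithm keeps a list of clusters, each a nearest neighbor of its predecessor. It extends the list until the last two clusters are reciprocal nearest neighbors, merges these and removes them from the list. An empty list is restarted at an arbitrary cluster. Ties are resolved in favor of the predecessor, and arbitrarily otherwise. At the end, the merges are stably sorted by height.

The algorithm is *correct for $F$* if the sorted list is a primitive run for all inputs and all choices. Note that it can carry out every run: to merge reciprocal nearest neighbors $A,B$, start the empty list at $A$ and append $B$.

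## 3 Classification

### 3.1 The criterion

**Theorem 1.** *The NN-chain algorithm is correct for an update formula $F$ if and only if*
$$F_{ij}^k(x,y,z)\ge\min(x,y)\quad\text{on }\Delta\tag{R}$$
*and*
$$F_{kl}^{i+j}\big(F_{ij}^k(x,y,p),\,F_{ij}^l(x',y',p),\,q\big)=F_{ij}^{k+l}\big(F_{kl}^i(x,x',q),\,F_{kl}^j(y,y',q),\,p\big)\tag{E}$$
*hold for all sizes and all $0\le p,q\le\min(x,y,x',y')$.*

Condition (R) is reducibility. In (E), consider clusters $I,J,K,L$ of sizes $i,j,k,l$ with
$$p=d(I,J),\quad q=d(K,L),\quad x=d(I,K),\quad y=d(J,K),\quad x'=d(I,L),\quad y'=d(J,L).$$
The two sides are the values of $d(I\cup J,K\cup L)$ for the two orders of merging. Sufficiency is Theorem 1 of Müllner (2011). We repeat the argument in order to show that (E) is needed only on the stated domain.

*Proof.* **Sufficiency.** By (R), a merge does not destroy the nearest-neighbor relations in the rest of the list. Hence the algorithm carries out a run.

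Suppose that a run merges $K,L$ at height $q$ and next $I,J$ at height $p<q$. By (R), all distances from $K\cup L$ are at least $q$, so $I$ and $J$ existed before the first of these steps. Their distances to $K$ and $L$ were at least $q$, so they were already reciprocal nearest neighbors. If they are merged first, $K$ and $L$ remain reciprocal nearest neighbors by (R). By (E), the state after both steps is unchanged.

Stable sorting is a sequence of such exchanges, so the output is a run with nondecreasing heights. This run is primitive. Indeed, suppose that $d(A,B)<\delta$ for two clusters which are present before a step of height $\delta$. Then the next step that involves $A$ or $B$ has height at most $d(A,B)<\delta$, which is impossible.

**Preparing clusters.** For the converse we need inputs which lead to clusters with prescribed sizes and distances. Take blocks of the prescribed sizes. Let the distance be $0$ inside each block, and a constant $\xi_{AB}$ between the blocks $A$ and $B$. Merge each block into one cluster, in some fixed order. All these merges have height $0$, so they stay at the beginning of the list under stable sorting.

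The resulting distance $d(A,B)$ is a continuous function of $\xi_{AB}$ alone, and it vanishes at $0$. It is at least $\xi_{AB}$ if (R) holds for all sizes with $i+j+k\le|A|+|B|$. In that case it can be given any value in $[0,\infty)$.

**Necessity of (R).** Suppose that $F_{ij}^k(x,y,z)<\min(x,y)$, with $i+j+k$ minimal. By continuity we may assume $z<\min(x,y)$. Choose $q$ with
$$\max\big(z,F_{ij}^k(x,y,z)\big)<q<\min(x,y).$$
By minimality we can prepare clusters $I,J,K,L$ of sizes $i,j,k,1$ with
$$d(I,K)=x,\quad d(J,K)=y,\quad d(I,J)=z,\quad d(K,L)=q,\quad d(I,L)=d(J,L)=q+1.$$
Some run continues by merging $K$ and $L$. A primitive run must continue with $I,J$, and then with a pair other than $K,L$, because $d(I\cup J,K)<q$. It never forms $K\cup L$. So the algorithm is not correct.

**Necessity of (E).** By symmetry and continuity we may assume $p<q$. Prepare the four clusters described before the proof. Merge $K,L$, then $I,J$, and then the remaining pair. By (R) this is a run whose last height is at least $q$. That height is the right side of (E). In the sorted list, $I,J$ are merged before $K,L$, so the list is valid only if the last height equals the left side. ∎

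### 3.2 Growth formulas

We use three kinds of means $m(X,Y)$ of real numbers:

- the *average kind*: $uX+(1-u)Y$ with $0\le u\le1$;
- the *minimum kind*: $\min(X,Y)$, $X$ or $Y$;
- the *maximum kind*: $\max(X,Y)$, $X$ or $Y$.

All of them are nondecreasing and commute with increasing affine maps. Two means $m,m'$ of the same kind satisfy
$$m'\big(m(X,Y),m(X',Y')\big)=m\big(m'(X,X'),m'(Y,Y')\big).\tag{1}$$

**Definition.** Let $m_{ij}$ be means, all of the same kind, with $m_{ij}(X,Y)=m_{ji}(Y,X)$. Let $s_1,s_2,\ldots$ be positive numbers, called *speeds*, with
$$s_{i+j}\le m_{ij}(s_i,s_j).\tag{2}$$
The associated *growth formula* is
$$F_{ij}^k(x,y,z)=z+\frac{m_{ij}\big((s_i+s_k)(x-z),\ (s_j+s_k)(y-z)\big)}{s_{i+j}+s_k}.\tag{3}$$

The name comes from the following process. Scale the speeds so that $s_1=\frac12$. Every point carries a ball of initial radius $0$, which grows at speed $s_n$ while the point belongs to a cluster of size $n$. The *gap* between two points is their distance minus their two radii, and it may be negative. Gaps between clusters are defined by $g(I\cup J,K)=m_{ij}(g(I,K),g(J,K))$, which is unambiguous by (1). Two clusters merge when their gap reaches zero.

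Let $d(I,K)$ be the time at which the gap between $I$ and $K$ would close at the present speeds. At time $t$, this gap is $(s_i+s_k)(d(I,K)-t)$. Evaluating the gaps at the time $t=z$ of the merge of $I$ and $J$ gives (3).

Every nonincreasing sequence of speeds satisfies (2). The classical schemes appear as follows.

| $m_{ij}(X,Y)$ | $s_n$ constant | $s_n$ proportional to $1/n$ |
|---|---|---|
| $\min(X,Y)$ | single | formula (4) |
| $\max(X,Y)$ | complete | formula (4) with $\max$ |
| $(X+Y)/2$ | weighted | formula (4) with the arithmetic mean |
| $(iX+jY)/(i+j)$ | average | Ward |

Thus Ward's method is average linkage in which the points of a cluster share a fixed total speed. Its single linkage counterpart is
$$F_{ij}^k(x,y,z)=z+\frac{i+j}{i+j+k}\,\min\Big(\frac{i+k}{i}(x-z),\ \frac{j+k}{j}(y-z)\Big).\tag{4}$$

**Theorem 2.** *Let $F$ be an affine invariant update formula. The NN-chain algorithm is correct for $F$ if and only if $F$ is a growth formula. Otherwise it fails even on the distances of some Euclidean point set.*

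Neither monotonicity nor differentiability is assumed, and the dependence on the three sizes is arbitrary.

**Corollary 3.** *Let $F$ be affine invariant, and let the NN-chain algorithm be correct for $F$. If $F$ does not depend on $k$, or if $F\le\max(x,y)$ throughout, then $F_{ij}^k=m_{ij}(x,y)$ for means $m_{ij}$ of one kind. If $F$ depends on none of the sizes, it is single, complete or weighted linkage.*

In particular, such a formula can use $d(I,J)$ only if it also uses the size of $K$, as Ward's formula does.

The proof of Theorem 2 rests on two propositions, which are proved in Section 3.4. We write $\oplus$ for one of the operations $+$, $\min$, $\max$. **A term with coefficient zero is left out of an $\oplus$-expression, also when $\oplus=\min$.**

We will compare the two sides of (E) term by term. This is legitimate for all three operations. A maximum or minimum of strictly increasing affine functions, at most one in each of the variables $x,y,x',y'$, determines these functions. To see this, let one variable tend to infinity in the case of a maximum, and the other three in the case of a minimum.

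**Proposition 4.** *Let $F$ satisfy (R) and (E), and suppose that*
$$F_{ij}^k(x,y,z)=\kappa_{ij}^kz+f_{ij}^k(x-z,y-z)$$
*with constants $\kappa_{ij}^k$ and positively homogeneous functions $f_{ij}^k$. Then there are one operation $\oplus$ and numbers $a_{ij}^k\ge0$ with $a_{ij}^k+a_{ji}^k>0$ such that*
$$f_{ij}^k(x,y)=a_{ij}^kx\oplus a_{ji}^ky\quad\text{for all }i,j,k.$$

In the second proposition, an index $\mu$ ranges either over all pairs $(i,j)$ or, for use in Section 4, over all triples $(i,j,p)$ with $p>0$. The index $\bar\mu$ arises by interchanging $i$ and $j$. A second index $\nu$ always has the sizes $(k,l)$. Let $V$ be the real vector space with basis $e_1,e_2,\ldots$, and let $V_0$ be the hyperplane of vectors with coordinate sum zero.

**Proposition 5.** *Let numbers $a_\mu^k\ge0$ satisfy $a_\mu^k+a_{\bar\mu}^k>0$ and*
$$a_\nu^{i+j}\,a_\mu^k=a_\mu^{k+l}\,a_\nu^i\quad\text{for all }\mu,\nu.\tag{5}$$
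*Then there are $c_{ik}=c_{ki}>0$ and $u_\mu\ge0$ with*
$$a_\mu^k=u_\mu\,c_{ik}/c_{i+j,k}.\tag{6}$$
*Moreover, fix one of the two definitions*

- *(i) $w_\mu=e_{i+j}-u_\mu e_i-u_{\bar\mu}e_j$ for all $\mu$,*
- *(ii) $w_\mu=e_{i+j}-u_\mu e_i$ for all $\mu$ with $u_\mu>0$.*

*Then $c$ and $u$ can be chosen so that the span $W$ of the vectors $w_\mu$ is $V$ or $V_0$.*

*Proof of Theorem 2.* **Growth formulas satisfy (R) and (E).** The numerator in (3) is at least $(\min(x,y)-z)\,(m_{ij}(s_i,s_j)+s_k)$. Together with (2), this gives (R). Next, rewrite (3) as
$$(s_{i+j}+s_k)F_{ij}^k=m_{ij}\big((s_i+s_k)x+(s_{i+j}-s_i)z,\ (s_j+s_k)y+(s_{i+j}-s_j)z\big).$$
Put
$$X=(s_i+s_k)x+(s_{i+j}-s_i)p+(s_{k+l}-s_k)q.$$
Define $Y,X',Y'$ from $y,x',y'$ in the same way, with $(s_j,s_k)$, $(s_i,s_l)$, $(s_j,s_l)$ in place of $(s_i,s_k)$. After multiplication by $s_{i+j}+s_{k+l}$, equation (E) becomes (1) with $m=m_{ij}$ and $m'=m_{kl}$.

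**There are no other formulas.** Let $F$ be affine invariant with (R) and (E). Proposition 4 applies with $\kappa_{ij}^k=1$. The coefficients of $x$ in (E) give (5). Apply Proposition 5, with definition (i) if $\oplus=+$ and with (ii) otherwise. Regard $c$ as a symmetric bilinear form on $V$, and let $\eta_{ij}$ be the linear form $c(w_{ij},\cdot)$.

If $\oplus=+$, we have
$$c_{i+j,k}F_{ij}^k(x,y,z)=u_{ij}c_{ik}\,x+u_{ji}c_{jk}\,y+\eta_{ij}(e_k)\,z.\tag{7}$$
Multiply (E) by $c_{i+j,k+l}$. The coefficient of $p$ is $u_{kl}\eta_{ij}(e_k)+u_{lk}\eta_{ij}(e_l)$ on the left and $\eta_{ij}(e_{k+l})$ on the right. Hence
$$\eta_{ij}(w_{kl})=0.\tag{8}$$

If $\oplus$ is $\min$ or $\max$, let $u_{ij},u_{kl}>0$. The term of $c_{i+j,k}F_{ij}^k$ which contains $x$ is $u_{ij}c_{ik}x+\eta_{ij}(e_k)z$. Multiply (E) by $c_{i+j,k+l}$ and consider the terms which contain $x$. The coefficient of $p$ is $u_{kl}\eta_{ij}(e_k)$ on the left and $\eta_{ij}(e_{k+l})$ on the right. This is again (8).

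In all cases, $c$ vanishes on $W\times W$. Since $c_{11}>0$, we cannot have $W=V$. So $W=V_0$, which has two consequences.

First, $c(e_i-e_k,e_i-e_k)=0$. Therefore $c_{ik}=s_i+s_k$ with $s_n=c_{nn}/2>0$.

Second, every $w_{ij}$ has coordinate sum zero. If $\oplus=+$, this says $u_{ij}+u_{ji}=1$. Otherwise it says that every nonzero $u_{ij}$ equals $1$. So the functions $m_{ij}(X,Y)=u_{ij}X\oplus u_{ji}Y$ are means of one kind.

Now (6) gives (3), and (R) at the point $(1,1,0)$ gives (2).

**Euclidean inputs.** Take an input on which the algorithm fails, and add $t$ to all distances between distinct points. This shifts all heights by $t$ and changes nothing else. For large $t$, the new distances divided by $t$ are close to those of a regular simplex. Their Gram matrix is then positive definite, so they are Euclidean. ∎

*Proof of Corollary 3.* Suppose that the speeds are not constant, and let $n$ be minimal with $s_n\ne s_1$. Then $s_n<s_1$ by (2), and
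$$F_{n-1,1}^k(1,1,0)=\frac{s_1+s_k}{s_n+s_k}.$$
This exceeds $1$ and takes different values for $k=1$ and $k=n$. So either hypothesis forces constant speeds, for which (3) reduces to $m_{ij}(x,y)$. If no size matters, this mean equals $m_{11}$ and is symmetric. ∎

### 3.3 The flexible family

Flexible formulas are affine invariant only if $\alpha_{ij}^k+\alpha_{ji}^k+\beta_{ij}^k=1$. We now drop this constraint. The cone $x\ge y\ge z\ge0$ is spanned by $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$, so (R) amounts to
$$\alpha_{ij}^k+\gamma\ge0,\qquad \alpha_{ij}^k+\alpha_{ji}^k\ge1,\qquad \alpha_{ij}^k+\alpha_{ji}^k+\beta_{ij}^k\ge1\tag{9}$$
for all sizes.

**Theorem 6.** *The NN-chain algorithm is correct for a flexible formula if and only if (9) holds and the formula has one of the following forms.*

*(a) $\gamma=0$, and*
$$F_{ij}^k=\frac{u_{ij}c_{ik}\,x+u_{ji}c_{jk}\,y+h_{ij}\,z}{c_{i+j,k}}$$
*with $c_{ik}=c_{ki}>0$ and $u_{ij}\ge0$, where $h_{ij}=0$ for all $i,j$ or $u_{ij}+u_{ji}=1$ for all $i,j$.*

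*(b) $\gamma\neq0$, and $F_{ij}^k=\sigma M(x,y)+h_{ij}z$ with $M\in\{\min,\max\}$ and $\sigma=2|\gamma|$, where $h_{ij}=0$ for all $i,j$ or $\sigma=1$.*

*Proof.* Substitution shows that both forms satisfy (E). Conversely, assume (R) and (E).

Let $\gamma=0$. The numbers $\alpha_{ij}^k$ satisfy the hypotheses of Proposition 5, by (9) and by comparing the coefficients of $x$ in (E). With definition (i), we obtain (7) for certain linear forms $\eta_{ij}$. Equation (8) follows as before. If $W=V$, all $\eta_{ij}$ vanish. If $W=V_0$, then $u_{ij}+u_{ji}=1$, and $\eta_{ij}(e_k)$ does not depend on $k$.

Let $\gamma\ne0$. Proposition 4 applies, and no $f_{ij}^k$ is differentiable at $(1,1)$. So $\oplus$ is $\min$ or $\max$, and both coefficients of $f_{ij}^k$ equal $\sigma=2|\gamma|$. Thus $F_{ij}^k=\sigma M(x,y)+\beta_{ij}^kz$. The terms of (E) which contain $x$ give $\beta_{ij}^{k+l}=\sigma\beta_{ij}^k$ for all $k,l$. If $\sigma=1$, then $\beta_{ij}^k$ does not depend on $k$. Otherwise the cases $(k,l)=(1,1),(2,1),(1,2)$ give $\sigma^2\beta_{ij}^1=\sigma\beta_{ij}^1$, so that all $\beta_{ij}^k$ vanish. ∎

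For constant coefficients and $\gamma=0$, the two sides of (E) differ by $\beta(2\alpha-1)(p-q)$. Müllner's counterexample has $\alpha=\beta=1$. The $\beta$-flexible strategy of Lance and Williams has $2\alpha+\beta=1$. It fails for every $\beta\ne0$, although it is reducible for $\beta<0$.

### 3.4 Proofs of the two propositions

*Proof of Proposition 4.* By (R), we have $f_{ij}^k(1,1)\ge1$ for all sizes. Put
$$\sigma_k^n=f_{kk}^n(1,1),\qquad M_k^n=f_{kk}^n/\sigma_k^n.$$
The functions $M_k^n$ are symmetric and homogeneous, and $M_k^n(x,x)=x$.

**First step: four single points.** Write $f=f_{11}^1$ and $M=M_1^1$. In (E), take all sizes equal to $1$, and let
$$p=0,\quad q=t,\quad x=y'=X+t,\quad y=x'=Y+t$$
with $X,Y,t\ge0$. On each side, the two inner values coincide. We obtain
$$\kappa_{11}^2\,t+\sigma_1^2\big(f(X+t,Y+t)-t\big)=\sigma_1^2\big(\kappa_{11}^1\,t+f(X,Y)\big),$$
where the superscripts are sizes. So $f(X+t,Y+t)-f(X,Y)$ is a constant multiple of $t$. The case $X=Y=0$ shows that the constant is $f(1,1)$. Hence $M(X+t,Y+t)=M(X,Y)+t$. With symmetry and homogeneity this yields
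$$M(X,Y)=\tfrac12(X+Y)+\theta|X-Y|,\qquad\theta=M(0,1)-\tfrac12 .$$

**Second step: all sizes at height zero.** Fix $i,j,k$ and write $g=f_{ij}^k$. For $l=k$ and $p=q=0$, equation (E) reads
$$\sigma_k^{i+j}M_k^{i+j}\big(g(x,y),g(x',y')\big)=f_{ij}^{2k}\big(\sigma_k^iM_k^i(x,x'),\ \sigma_k^jM_k^j(y,y')\big).$$
The case $x'=x$, $y'=y$ shows that $f_{ij}^{2k}(\sigma_k^ix,\sigma_k^jy)=\sigma_k^{i+j}g(x,y)$. Therefore
$$M_k^{i+j}\big(g(x,y),g(x',y')\big)=g\big(M_k^i(x,x'),M_k^j(y,y')\big).$$
Take $j=1$, $y=x$ and $y'=x'$. If $M_k^i=M_k^1$, we get $M_k^{i+1}=M_k^1$ after dividing by $g(1,1)$. So $M_k^n$ is a function $M_k$ independent of $n$, and
$$M_k\big(g(x,y),g(x',y')\big)=g\big(M_k(x,x'),M_k(y,y')\big)\quad\text{for every }g=f_{ij}^k.\tag{10}$$

**Third step: the three operations.** Use (10) with $i=j=k=1$ at $(x,y,x',y')=(0,2,1,1)$. It gives $M(1+2\theta,1)=M(\frac12+\theta,\frac32+\theta)$, that is, $2\theta|\theta|=\theta$. So $\theta\in\{-\frac12,0,\frac12\}$, and $M$ is the minimum, the arithmetic mean or the maximum. Define $\oplus$ as $\min$, $+$ or $\max$ accordingly.

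**Fourth step: linearity.** Suppose that $M_k=M$, and let $g=f_{ij}^k$.

- If $\oplus=+$, then $g$ is additive by (10) and homogeneity. So $g(x,y)=g(1,0)x+g(0,1)y$.
- If $\oplus=\max$, then (10) gives $g(x,y)=\max(g(x,0),g(0,y))=\max(g(1,0)x,\,g(0,1)y)$.
- If $\oplus=\min$, then (10) shows that $g$ is nondecreasing and that $g(x,y)=\min(g(x,T),g(T,y))$ for $T\ge x,y$. Let $a,a'\in[1,\infty]$ be the limits of $g(1,T)$ and $g(T,1)$ as $T\to\infty$. Then $g(x,y)=\min(ax,a'y)$ for $x,y>0$. At most one of $a,a'$ is infinite, and its term is left out. The resulting formula extends to the boundary by continuity.

This proves the claim for $k=1$. In particular, $f_{kk}^1$ has the claimed form for every $k$. Being symmetric, it is a multiple of $x\oplus y$. So $M_k=M$ for every $k$, and the claim follows in general. ∎

The following lemma is used for Proposition 5 and again in Section 4.

**Lemma 7.** *Let $v_\mu$ be vectors in $V$ and $\ell_\mu$ linear forms on $V$, with $\ell_\mu(v_\nu)=\ell_\nu(v_\mu)$ for all $\mu,\nu$. Then there is a symmetric bilinear form $B$ on $V$ such that every form $\ell_\mu-B(v_\mu,\cdot)$ vanishes on the span of the $v_\nu$.*

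*Proof.* For finite sums put
$$B\Big(\sum_\mu\xi_\mu v_\mu,\sum_\nu\zeta_\nu v_\nu\Big)=\sum_{\mu,\nu}\xi_\mu\zeta_\nu\,\ell_\mu(v_\nu).$$
The right side is symmetric in $\xi$ and $\zeta$, and it depends on $\zeta$ only through $\sum\zeta_\nu v_\nu$. So $B$ is well defined on the span. Extend it by zero on a complement. ∎

*Proof of Proposition 5.* We first show that, for fixed $\mu$, the numbers $a_\mu^k$ are all positive or all zero. Suppose that $a_\mu^k$ and $a_\mu^l$ are positive, and take an index $\nu$ with these sizes. After replacing $\nu$ by $\bar\nu$ if necessary, we have $a_\nu^{i+j}>0$, and (5) gives $a_\mu^{k+l}>0$. If both numbers are zero, we arrange $a_\nu^i>0$ instead, and (5) gives $a_\mu^{k+l}=0$. The claim follows by induction.

Call $\mu$ *active* in the positive case, and put $u_\mu=0$ otherwise. One of $\mu,\bar\mu$ is always active, so every $n\ge2$ equals $i+j$ for some active $\mu$.

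For active $\mu$ let $v_\mu=e_{i+j}-e_i$ and $\ell_\mu(e_k)=\log a_\mu^k$. By induction on $n$, the vectors $v_\mu$ span $V_0$. Equation (5) is the hypothesis of Lemma 7. Hence
$$\log a_\mu^k-B(e_{i+j},e_k)+B(e_i,e_k)$$
does not depend on $k$. Call this number $\log u_\mu$ and put $c_{ik}=\exp(-B(e_i,e_k))$. This gives (6).

Under either definition of $W$, induction shows that $e_n\equiv t_ne_1\pmod W$ for some $t_n>0$. If $e_1\in W$, then $W=V$. Otherwise the linear form $e_n\mapsto t_n$ vanishes on $W$. In that case replace $c_{ik}$ by $c_{ik}/(t_it_k)$ and $u_\mu$ by $u_\mu t_i/t_{i+j}$. This preserves (6), and all the new vectors $w_\mu$ lie in $V_0$. Their span has codimension at most one, by the same induction, so it equals $V_0$. ∎

## 4 Extension to nonlinear formulas

We now assume neither invariance nor an algebraic form. The functions $F_{ij}^k$ for different sizes may be unrelated, and they may depend on $z$ in any continuous way.

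**Theorem 8.** *The NN-chain algorithm is correct for a strict update formula $F$ if and only if (R) holds and, for all $(x,y,z)\in\Delta$ with $z>0$,*
$$\varphi_{i+j,k}\big(F_{ij}^k(x,y,z)\big)=u_{ij}(z)\,\varphi_{ik}(x)+u_{ji}(z)\,\varphi_{jk}(y)+h_{ij}(z).\tag{11}$$
*Here $\varphi_{ik}=\varphi_{ki}\colon(0,\infty)\to\mathbb R$ are continuous and strictly increasing, the functions $u_{ij}$ are positive, and at least one of the following holds:*

- *$h_{ij}(z)=0$ for all $i,j,z$;*
- *$u_{ij}(z)+u_{ji}(z)=1$ for all $i,j,z$.*

The proof uses the solution of the generalized bisymmetry equation, in the following special case.

**Maksa's theorem** (Maksa, 1999; see also Maksa and Nizsalóczki, 2006). *Suppose that*
$$P\big(G_1(x,y),G_2(x',y')\big)=Q\big(H_1(x,x'),H_2(y,y')\big)$$
*on a product of four open intervals, where $P$ and $Q$ are defined on the products of the ranges of their inner functions. Let all six functions be continuous and strictly increasing in each variable. Then there are continuous, strictly increasing functions $\psi_1,\ldots,\psi_4$ and $\chi_0,\ldots,\chi_4$ with*
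$$\begin{aligned}
\chi_1(G_1(x,y))&=\psi_1(x)+\psi_2(y),&\chi_2(G_2(x',y'))&=\psi_3(x')+\psi_4(y'),\\
\chi_3(H_1(x,x'))&=\psi_1(x)+\psi_3(x'),&\chi_4(H_2(y,y'))&=\psi_2(y)+\psi_4(y'),\\
\chi_0(P(X,Y))&=\chi_1(X)+\chi_2(Y),&\chi_0(Q(X,Y))&=\chi_3(X)+\chi_4(Y).
\end{aligned}$$

In a representation $\chi(G(x,y))=\psi(x)+\psi'(y)$ of this type, we call $\psi$ a *first generator* of $G$. Comparing two representations on an open rectangle leads to Pexider's equation $\rho_0(X+Y)=\rho_1(X)+\rho_2(Y)$, whose continuous solutions on a rectangle are affine. So generators are unique up to increasing affine maps. We write $\sim$ for equality up to such a map.

*Proof of Theorem 8.* For $\mu=(i,j,p)$ write $u_\mu=u_{ij}(p)$ and $h_\mu=h_{ij}(p)$, and likewise for $\nu=(k,l,q)$.

Assume (R) and (11), and apply $\varphi_{i+j,k+l}$ to both sides of (E) for $p,q>0$. The terms with $x,y,x',y'$ agree. The remaining terms are
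$$(u_\nu+u_{\bar\nu})h_\mu+h_\nu\qquad\text{and}\qquad(u_\mu+u_{\bar\mu})h_\nu+h_\mu,$$
which are equal under either alternative. So (E) holds, and it extends to $pq=0$ by continuity.

Conversely, assume (R) and (E). For $\mu=(i,j,p)$ with $p>0$, let $G_\mu^k=F_{ij}^k(\cdot,\cdot,p)$ on $(p,\infty)^2$. By (R), its values lie in $(p,\infty)$.

**First step: one scale for each pair of sizes.** Apply Maksa's theorem to (E) with $q=p$. It shows that $G_\mu^k$ has a first generator $\psi_\mu^k$ on all of $(p,\infty)$. Now apply it with an arbitrary $\nu=(k,l,q)$. The functions $G_1=G_\mu^k$ and $H_1=G_\nu^i$ share the generator $\psi_1$, so
$$\psi_\mu^k\sim\psi_\nu^i\quad\text{on }(\max(p,q),\infty).\tag{12}$$

Let $\mu'=(i,j',p')$ with $p'\ge p$. Using (12) twice with $\nu=(k,1,p)$, we find $\psi_\mu^k\sim\psi_{\mu'}^k$ on $(p',\infty)$. Normalize all generators with $p<1$ to take the values $0$ and $1$ at the points $1$ and $2$. For fixed $i$ and $k$, they then fit together to one function $\varphi_{ik}$ on $(0,\infty)$. We have $\psi_\mu^k\sim\varphi_{ik}$ on $(p,\infty)$ for every $\mu=(i,j,p)$, and $\varphi_{ik}=\varphi_{ki}$ by (12).

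**Second step: the formula is affine in these scales.** In the application with $q=p$, the function $\chi_1$ is a first generator of $P=G_\nu^{i+j}$ on a smaller rectangle. Hence $\chi_1\sim\varphi_{i+j,k}$ on the range of $G_\mu^k$. Also, $\psi_2$ is a first generator of $G_{\bar\mu}^k$, so $\psi_2\sim\varphi_{jk}$. Therefore
$$\varphi_{i+j,k}\big(G_\mu^k(x,y)\big)=a_\mu^k\,\varphi_{ik}(x)+a_{\bar\mu}^k\,\varphi_{jk}(y)+\eta_\mu(e_k)\tag{13}$$
with positive numbers $a_\mu^k$ and linear forms $\eta_\mu=\eta_{\bar\mu}$ on $V$. By continuity this also holds for $x=p$ or $y=p$.

**Third step: removing the dependence on $k$.** Insert (13) into (E). The values $\varphi_{ik}(x)$, $\varphi_{jk}(y)$, $\varphi_{il}(x')$, $\varphi_{jl}(y')$ fill a product of intervals, so we may compare coefficients. Those of $\varphi_{ik}(x)$ give (5). Apply Proposition 5 with definition (i), and replace $\varphi_{ik}$ by $c_{ik}\varphi_{ik}$. Then (13) holds with $a_\mu^k=u_\mu$ and new forms $\eta_\mu$.

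The constant terms in (E) now give $\eta_\mu(w_\nu)=\eta_\nu(w_\mu)$. Take $B$ from Lemma 7 and subtract the constant $B(e_i,e_k)$ from $\varphi_{ik}$. This replaces $\eta_\mu$ by $\eta_\mu-B(w_\mu,\cdot)$, so afterwards every $\eta_\mu$ vanishes on $W$. If $W=V$, we have the first alternative. If $W=V_0$, then $u_\mu+u_{\bar\mu}=1$ and $\eta_\mu(e_k)$ is independent of $k$, which is the second. ∎

By induction over the merges, (11) gives a closed expression for inputs with positive distances:
$$\varphi_{|A|,|B|}\big(d(A,B)\big)=\sum_{a\in A}\sum_{b\in B}\omega_a\,\omega_b\,\varphi_{11}\big(d(a,b)\big)+\rho_A+\rho_B .$$
Here $\omega_a$ is the product of the factors $u$ on the path from $a$ to the root of its cluster. The number $\rho$ is zero for singletons and satisfies $\rho_{I\cup J}=u_{ij}(z)\rho_I+u_{ji}(z)\rho_J+h_{ij}(z)$. So every strict scheme for which the algorithm is correct is a weighted form of average linkage, up to changes of scale and one correction term per cluster.

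Weights that depend on $z$ do occur. Take nonincreasing speeds and $\lambda\ne0$, and use in (3) the function
$$m_{ij}(X,Y)=\frac1\lambda\log\frac{ie^{\lambda X}+je^{\lambda Y}}{i+j}.$$
The resulting formula satisfies (R), since $m_{ij}\ge\min$. It satisfies (11) with
$$\varphi_{ik}(x)=\frac{e^{\lambda(s_i+s_k)x}}{\lambda},\qquad u_{ij}(z)=\frac{i}{i+j}\,e^{\lambda(s_{i+j}-s_i)z},\qquad h_{ij}=0.$$
The limits $\lambda\to-\infty,0,\infty$ are growth formulas of the three kinds.

## 5 Earlier characterizations

The closest results on clustering give sufficient conditions. Before Müllner, Gronau and Moran (2007) showed that merging locally closest pairs is correct for formulas which are commutative and lie between $\min(x,y)$ and $\max(x,y)$. This excludes Ward's method, and by Corollary 3 it excludes every growth formula with nonconstant speeds. Müllner's theorem covers all the formulas in this paper, once they are known. Our necessity proof in Theorem 1 generalizes his counterexample. We know of no earlier description of the solutions of (R) and (E).

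Milligan (1979) and Batagelj (1981) gave conditions for flexible formulas to avoid inversions. These are inequalities like (9) and do not involve the order of merges. The versatile linkages of Fernández and Gómez (2020) with finite exponent are the cases of (11) in which all $\varphi_{ik}$ are the same power function or logarithm, with the weights of average or weighted linkage. The picture of growing balls is folklore for single linkage, and it is related to the moats of Goemans and Williamson (1995). We have not seen it used for Ward's method.

If the sizes and heights are ignored, (E) is the bisymmetry equation of Aczél (1948). Marichal, Mathonet and Tousset (1999) showed that a nondecreasing, affine invariant, bisymmetric aggregation function is a weighted average, or a minimum or maximum of some of its arguments. This is the origin of the three kinds of means in Theorem 2. Their setting has no counterpart of the speeds, which arise from the dependence on $z$ and $k$. Similarly, Maksa's theorem solves a single instance of (E), with fixed sizes and heights. Theorem 8 determines how the solutions of all instances fit together.

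The negative parts of our theorems concern the merging of reciprocal nearest neighbors, not the complexity of the schemes. Every formula that can be evaluated in constant time can be run in quadratic time with the closest-pair structure of Eppstein (2000).

## 6 Conclusion

Among affine invariant update formulas, the NN-chain algorithm is correct exactly for the growth formulas. Such a formula is given by a system of means and a sequence of speeds. Four of the classical schemes have constant speeds, and Ward's method has speeds proportional to $1/n$. Any nonincreasing sequence, such as $s_n=n^{-r}$ with $r\ge0$, can be combined with any of the three kinds of means. An existing NN-chain implementation computes the resulting scheme once its update formula is replaced by (3).

Theorems 6 and 8 settle the flexible and the strict formulas. Outside these three classes there are further solutions, such as $\max(x,y,2z)$. For these, Theorem 1 gives a criterion but no explicit list.
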